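# Out-of-Sample Backups Act as Label Noise: Supervised Guarantees Survive Logarithmically Many Noisy Bellman Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline value learning trains a network on its own predictions at successor points that are never labelled and are reused in every round. What does the network's behaviour in supervised learning imply about this process? We answer this for fitted value iteration with clipped targets, Gaussian target noise, and $n$ independently drawn successors whose laws have square-integrable densities. The learner is arbitrary, provided it sees the successors only through its labels. We prove that every supervised guarantee with failure probability at most $\exp(-n^{0.9})$ remains valid for order $\log n$ rounds, up to a vanishing change in the label distribution. A learner with memory shows that this order is optimal.

We then fix the number of rounds and let $n\to\infty$. If the learner's supervised statistics concentrate exponentially, bootstrapping follows an exact recursion made only of supervised problems. For large clipping levels we obtain three consequences. First, suppose such a learner is retrained in each round, is unbiased, and multiplies label variance by $G$. Then on-policy evaluation is stable exactly when $\gamma^2G<1$. Second, in a solvable Gaussian model, Q-learning has a phase in which the average value converges while a near-optimal policy is unlearned. Third, for polynomial networks on Gaussian inputs, in an explicit range of sample sizes, every way of fitting the labels exactly makes on-policy values grow exponentially.

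## 1 Introduction

Kumar et al. (2022) asked whether the implicit regularization that makes overparameterized networks work in supervised learning also makes them work under bootstrapping. Their experiments isolated one factor. Training was well behaved when the state-action pairs used in the backup belonged to the dataset. It deteriorated when those pairs were *out-of-sample*, even though they came from the data distribution.

To understand this, one would like to deduce the behaviour of bootstrapping from the supervised behaviour of the same learner. The obstacle is dependence. The target network was trained on labels computed at the very successors where it is evaluated again, so the next regression problem does not have independent labels. Existing analyses avoid this by drawing fresh data, by proving uniform convergence over the model class, or by assuming linearity or contraction. These tools do not describe a general nonlinear learner that fits its labels exactly on one fixed dataset.

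We show that the dependence can be removed without knowing anything about the learner's architecture or optimizer. Our model has clipped targets, added Gaussian target noise, and independent successors with densities. The learner accesses the successors only through its labels.

Our first contribution is a transfer theorem. For order $\log n$ rounds, bootstrapped labels pass every test that independent labels of nearly the same law pass with overwhelming probability (Theorem 3.1). The order $\log n$ cannot be improved (Theorem 3.2). For a fixed number of rounds and learners whose supervised statistics concentrate, this gives an exact asymptotic description of bootstrapping (Theorem 3.3): the test error of one round becomes label noise for the next.

Our second contribution is to work out when this feedback is harmful. Here $n\to\infty$ first, and the clipping level is large.

- For unbiased, concentrated learners retrained in each round, one supervised quantity determines the critical discount factor (Theorem 3.4).
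- A Gaussian model of Q-learning has three phases, one of which is unlearning without divergence (Theorem 3.5).
- For polynomial networks whose function space has dimension between $n$ and $(1+\gamma^2)n$, no implicit regularizer prevents exponential growth (Theorem 4.1).

## 2 Preliminaries

The dataset has state-action pairs $x_1,\dots,x_n$, on which we condition, and rewards $r(x_i)$. The successors $y_i\sim P_i:=P(\cdot\mid x_i)$ are independent and are drawn **once**. For policy evaluation, $y=(s',a')$ and $\mathcal Bf=f$. For Q-learning, $y=s'$ and $\mathcal Bf(s')=\max_af(s',a)$.

Fix a discount $\gamma\in(0,1)$, a clipping level $H>0$ and a noise level $\sigma>0$. A network $f$ defines the target $v[f]=\gamma\,\mathrm{clip}_{[-H,H]}(\mathcal Bf)$. Starting from $f_0=0$, round $t$ computes

$$
v_t=v[f_t],\qquad u_i^t=r(x_i)+v_t(y_i)+\sigma\xi_i^t,\qquad f_{t+1}=\mathcal L(u^0,\dots,u^t,\omega). \tag{1}
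$$

The $\xi_i^t$ are independent standard Gaussians and $\omega$ is an independent seed. The *learner* $\mathcal L$ is any measurable rule and may depend on the inputs. For example, it may run any number of optimizer steps on a deep network, starting from the previous weights. One round then corresponds to one target-network update. We say that the learner *resets* if $f_{t+1}=\mathcal L(u^t,\omega_t)$ with i.i.d. seeds $\omega_t$.

**Assumption 1.** For some probability measure $\nu$, the densities $p_i=dP_i/d\nu$ exist and $\frac1n\sum_i\int p_i^2\,d\nu\le C$.

This follows from the condition $P(\cdot\mid x)\le C\nu$ of Munos and Szepesvári (2008). It involves no smoothness and no dimension.

**Supervised problems.** A *table* is a tuple $\mathbf w=(w_0,\dots,w_{T-1})$ of measurable functions of $y$ with values in $[-H,H]$. Let $U=(u_i^t)\in\mathbb R^{n\times T}$. We write $\mathsf S_{\mathbf w}$ for the law of $(U,\omega)$ when the targets in (1) are replaced by the fixed table $\mathbf w$. The rows $U_i$ are then independent, with laws $\lambda_i^{\mathbf w}$, so this is ordinary supervised learning. We compare tables through their label laws:

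$$
\mathrm{tv}(\mathbf v,\mathbf w)=\frac1n\sum_i\mathrm{TV}(\lambda_i^{\mathbf v},\lambda_i^{\mathbf w}).
$$

In asymptotic statements, the MDP and the learner may depend on $n$. We write $o_P(1)$ for a term that tends to zero in probability as $n\to\infty$.

## 3 Supervised Generalization under Bootstrapping

### 3.1 Transferring Supervised Guarantees

**Theorem 3.1 (Transfer).** There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, let Assumption 1 hold with $C\le n^{0.1}$, and suppose

$$
T\log(2+H/\sigma)\le c\log n .
$$

For each table $\mathbf w$, let $E(\mathbf w)$ be an event with $\mathsf S_{\mathbf w}(E(\mathbf w))\le\exp(-n^{0.9})$. Run (1) with any learner and put $\mathbf v=(v_0,\dots,v_{T-1})$. Then, with probability at least $1-n^{-0.01}$, there is a table $\mathbf w$ such that

$$
\mathrm{tv}(\mathbf v,\mathbf w)\le n^{-0.3}\qquad\text{and}\qquad (U,\omega)\notin E(\mathbf w).
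$$

The event $E(\mathbf w)$ is the failure of a supervised statement. That statement may be an upper bound on the test error, a lower bound, or a property of the learned features. The learner need not be accurate or stable. For fixed $T$, the noise $\sigma$ may even be polynomially small in $n$. We have not optimized the exponents.

The proof is in Appendix A and has two ingredients. First, fixing the labels fixes every target. The likelihood of a bootstrapped label array therefore *equals* its likelihood in a supervised problem, although that problem depends on the array. Second, the likelihood depends on the network only through its label laws. However large the model class is, Assumption 1 leaves only $\exp(o(n))$ distinguishable label laws. A union bound over them finishes the proof.

**How long can the transfer last?** Each label reveals about $\log(H/\sigma)$ bits of its successor. After order $\log n$ bits, a learner can single out the successors and behave differently on them.

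**Theorem 3.2 (The horizon is optimal).** Consider policy evaluation on $[0,1)$ with zero rewards and uniform successors, so that $C=1$ and the true value is $0$. Fix $\gamma$, $H$ and $0<\epsilon\le(1-\gamma)H/2$. Let $\sigma\le H$, possibly depending on $n$. For large $n$ there is a learner with memory, and a round

$$
T=O\big(1+\log n/\log(2+H/\sigma)\big),
$$

such that:

1. On any labels, the output is within $\epsilon$ in $L^2$ of the mean of the latest labels.
2. If successors are redrawn in every round, then $\mathbb E\|f_t\|\le(\epsilon+\sigma/\sqrt n)/(1-\gamma)$ for all $t$.
3. Under (1), $\|f_T-\gamma H\|=o_P(1)$, and the conclusion of Theorem 3.1 fails at horizon $T$.

The proof is in Appendix B. Thus a good supervised error bound, on its own, cannot rule out collapse after logarithmically many backups.

### 3.2 Characterizing the Dynamics of Bootstrapping

From now on $C$, $H$, $\sigma$ and the number of rounds are fixed as $n\to\infty$.

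**Our setup.** Let $\psi(f)$ be a fixed-length vector of statistics, such as the test error or the return of the greedy policy. A supervised run on a table of length $t$ produces networks $f_1,\dots,f_t$. Its *outcome* is the new table $(v[f_0],\dots,v[f_t])$ together with $\psi(f_t)$. For a learner that resets, we use a single target, and the outcome is $(v[f],\psi(f))$. The distance $\rho$ between outcomes is the $\mathrm{tv}$ distance between their tables plus the distance between their statistics.

We call the learner *self-averaging* if the following holds. For each $t$ and $\epsilon>0$ there is $a>0$ such that, for large $n$ and every table, two independent supervised runs satisfy $\rho>\epsilon$ with probability at most $e^{-an}$.

This is a property of supervised learning alone. The two runs may produce very different functions. Lemma C.1 verifies the property for deterministic resetting learners that are Lipschitz in the labels, with an arbitrarily large Lipschitz constant.

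The *fresh recursion* starts from $v[f_0]$. It repeatedly performs a supervised run on the table produced by the previous run, with new successors, noise and seeds. For a learner that resets, this is value iteration with successors redrawn in every round.

**Theorem 3.3 (Reused successors behave like fresh ones).** Suppose Assumption 1 holds and the learner is self-averaging. Let $o_t$ be the outcome after $t$ rounds of (1), and let $\hat o_t$ be the outcome of step $t$ of an independent fresh recursion. Then $\rho(o_t,\hat o_t)=o_P(1)$ for every fixed $t$.

The proof is in Appendix C.

**When is policy evaluation stable?** Let $P$ have stationary law $\mu$, let $|r|\le1$, and take norms with respect to $\mu$. A fixed target $w$ gives a supervised problem with regression function and average noise variance

$$
m_w=r+Pw,\qquad s_w^2=\sigma^2+\|w\|^2-\|Pw\|^2 .
$$

A resetting learner has *noise gain* $G$ if its output $f$ and error $e=f-m_w$ satisfy the following under $\mathsf S_w$, for each $H$ and uniformly over $|w|\le H$:

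- **(G1)** $\|e\|^2=Gs_w^2+o_P(1)$.
- **(G2)** The error has no systematic part: $\|Pe\|=o_P(1)$ and $\langle e,m_w\rangle=o_P(1)$.
- **(G3)** With probability tending to one, $\|f\|_4\le K(1+\|w\|_4)$, where $K$ does not depend on $H$ or $n$.

In the terminology of Mallinar et al. (2022), $G=0$ corresponds to benign overfitting and $G>0$ to tempered overfitting. Let $Q_0=0$ and $Q_{t+1}=r+\gamma PQ_t$ be the exact iterates. Put $\tau_t^2=\|Q_t\|^2-\|PQ_t\|^2$.

**Theorem 3.4 (Critical discount).** Suppose Assumption 1 holds. Let the learner reset, have noise gain $G$, and be self-averaging for $\psi(f)=(\|f-Q_t\|,\int f\,d\mu)$ for each $t$ and $H$. Define

$$
\varepsilon_0=0,\qquad \varepsilon_{t+1}=G\,(\sigma^2+\gamma^2\tau_t^2+\gamma^2\varepsilon_t).
$$

Then, for $H\ge1$ and each fixed $t$, the iterates of (1) satisfy

$$
\Big|\,\|f_t-Q_t\|^2-\varepsilon_t\Big|+\Big|\int(f_t-Q_t)\,d\mu\Big|\le \frac{C_t}{H}+o_P(1),
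$$

where $C_t$ does not depend on $H$ or $n$. If $\gamma^2G\ge1$, then $\varepsilon_t\to\infty$. Otherwise

$$
\varepsilon_t\to\frac{G(\sigma^2+\gamma^2\tau_\infty^2)}{1-\gamma^2G}.
$$

**Interpretation of Theorem 3.4.** The average predicted value is correct on both sides of the threshold. For an interpolating learner, the regression loss is also zero in every round. Neither diagnostic detects the instability.

In the stable case, the limiting variance of the bootstrapped labels is $(\sigma^2+\gamma^2\tau_\infty^2)/(1-\gamma^2G)$. Monte Carlo returns with the same per-step noise have variance $(\sigma^2+\gamma^2\tau_\infty^2)/(1-\gamma^2)$. Bootstrapping therefore reduces label variance exactly when $G<1$.

**Why do in-sample backups differ?** Suppose instead that each $y_i$ is a training input $x_{j(i)}$, as in offline SARSA, and that the learner interpolates. Then

$$
u_i^t=r(x_i)+\gamma\,\mathrm{clip}(u_{j(i)}^{t-1})+\sigma\xi_i^t .
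$$

Every label has root mean square at most $(1+\sigma)/(1-\gamma)$, for all $t$ and $H$. The learner's test error never enters the labels.

**Can a policy be unlearned while values converge?** We use a *Gaussian observation model*. Each state of a fixed finite MDP comes with a newly drawn observation $g\sim N(0,I_d)$, which affects neither rewards nor transitions. The dataset has $m$ inputs for each latent state-action pair $z$, where $m/(d-m)\to G\in(0,\infty)$. The learner outputs

$$
f(z,g)=\bar u_z+\langle\theta_z,g\rangle .
$$

Here $\bar u_z$ is the mean label of $z$, and $\theta_z$ is the minimum-norm exact fit to the residuals. This learner satisfies the hypotheses of Theorem 3.4 (Lemma D.1).

**Theorem 3.5 (Three phases of Q-learning).** Run Q-learning in this model with one latent state and two actions, with rewards $\Delta>0$ and $0$. Fix $t\ge1$, and let $n\to\infty$ and then $H\to\infty$. The probability that the greedy action is wrong, and the average Q-value, converge in probability to constants $\pi_t$ and $\bar q_t$. With $Z\sim N(0,1)$, we have $\pi_1=\Pr(Z>\Delta/(\sigma\sqrt{2G}))$, and $\pi_t$ is nondecreasing. Moreover:

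1. If $\gamma^2G\le1$, then $\bar q_t$ converges, and $\pi_\infty\to0$ as $\sigma\to0$.
2. If $1<\gamma^2G<\frac{\pi}{\pi-1}$, then $\bar q_t$ converges, but $\pi_\infty\to\Pr(Z>\kappa_*)>0$ as $\sigma\to0$. Here $\kappa_*$ is the unique positive solution of $\mathrm{Var}|\kappa_*+Z|=\frac2{\gamma^2G}-1$.
3. If $\gamma^2G\ge\frac\pi{\pi-1}$, then $\bar q_t\to\infty$ and $\pi_t\to\frac12$.

In the middle phase with small $\sigma$, the first policy is almost optimal. The noise then grows until it is comparable to the action gap. At that point the maximum over actions reduces its variance enough to stop the growth. The final error rate, as $\sigma\to0$, does not depend on $\Delta$, so a larger action gap only delays the degradation. Theorems 3.4 and 3.5 are proved in Appendix D.

**Takeaways.** Under the stated assumptions:

- Reusing successors is invisible to high-confidence supervised guarantees for order $\log n$ rounds.
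- Out-of-sample backups turn test error into label noise, and in-sample backups do not.
- Instability needs no distribution shift, and average values can conceal it.

## 4 When Explicit Regularization Is Required

An implicit regularizer selects one network among those that fit the labels. Could a better selection always prevent the instability? The next result rules this out for a family of architectures. It uses Theorem 3.1 directly, so it needs no self-averaging, resetting or noise gain.

**Theorem 4.1 (No implicit regularizer suffices).** Consider policy evaluation with $|r|\le1$ and inputs drawn i.i.d. from $\mu=N(0,I_d)$. Let $P$ be any kernel with stationary law $\mu$ and $P(\cdot\mid x)\le C\mu$. Fix $k\ge1$ and suppose

$$
\frac1n\binom{d+k}{k}\to\delta\in[1,\,1+\gamma^2).
$$

Let the learner be any rule that outputs polynomials of degree at most $k$ with $f_{t+1}(x_i)=u_i^t$ for all $i$. There is $\alpha>1$, depending only on $\gamma$ and $\delta$, such that for each $t\ge1$ and all sufficiently large $H$,

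$$
\Pr\Big(\max_{s\le t}\|f_s\|^2\ge\tfrac12\sigma^2\alpha^{t-1}\Big)\to1 .
$$

The proof is in Appendix E. The theorem covers deep linear networks and networks with polynomial activations and fixed output degree. The width and parameter count are arbitrary, and all layers may learn features. The true values are bounded by $1/(1-\gamma)$, and in-sample backups would keep the labels bounded.

**What must a remedy change?** For these architectures and the backup (1), it must either give up fitting the labels exactly or use the successors other than through the labels. Shrinkage is of the first kind. In the Gaussian observation model, multiplying each $\theta_z$ by $\eta$ changes the gain to $\eta^2G$, which restores stability once $\eta^2\gamma^2G<1$. The DR3 penalty of Kumar et al. (2022) is of the second kind, because it differentiates through successor features. We make no claim about its effectiveness.

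## 5 Related Work

The distinction between out-of-sample and out-of-distribution backups is due to Kumar et al. (2022). They explain it through a noise-induced regularizer near TD fixed points, while Yue et al. (2023) use an unstable tangent kernel. Our mechanism is complementary and does not depend on the optimizer.

Analyses of fitted value iteration use fresh samples (Fan et al., 2020) or handle reuse by uniform convergence (Munos and Szepesvári, 2008; Nguyen-Tang et al., 2021; Haußmann et al., 2026). Gordon (1995) treats nonexpansive learners. Xiao et al. (2022) and Che et al. (2024) give convergence conditions for overparameterized linear models, and the latter show the benefit of in-sample backups. Brellmann et al. (2024) compute double descent for least-squares TD with random features. Theorem 3.1 needs no complexity bound, contraction or linearity, and it transfers lower bounds as well as upper bounds.

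Thrun and Schwartz (1993) modelled approximation error as independent noise. Theorem 3.3 gives conditions under which such a model is exact. It resembles the annealed approximation of Derrida and Pomeau (1986) and state evolution for Gaussian matrix iterations (Bayati and Montanari, 2011), but requires no random matrix structure. The gain $m/(d-m)$ is standard (Hastie et al., 2022). Lower bounds for all linear interpolators appear in Muthukumar et al. (2020), and Theorem 4.1 propagates a bound of that kind through bootstrapping.

Our proof borrows several ideas. The product likelihood is the rectangle property of communication protocols (Bar-Yossef et al., 2004). Dominating a data-dependent likelihood by a mixture comes from universal coding (Shtarkov, 1987), and transferring rare events comes from adaptive data analysis (Dwork et al., 2015). The covering lemma uses Maurey's sampling method (Pisier, 1981). Theorem 3.2 uses Shannon's random coding.

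## 6 Discussion

In our model, supervised behaviour controls bootstrapping for logarithmically many rounds, and in general for no longer. For learners with a noise gain, stability is decided by a quantity that can be measured in a supervised experiment.

The results have limits. They require independent successors with densities, which excludes whole trajectories and deterministic continuous dynamics. Theorems 3.3–3.5 and 4.1 take $n\to\infty$ before $t\to\infty$. We have not shown that practical deep networks are self-averaging or have a noise gain, and we do not analyse feature dot products. Finally, the learner in Theorem 3.2 uses memory. Whether resetting the network extends the transfer far beyond $\log n$ rounds remains open.

# Appendices

## A Proof of Theorem 3.1

### A.1 Notation

Subtract the rewards and divide by $\sigma$. We may then assume that $r=0$, $\sigma=1$, and tables take values in $[-h,h]^T$ with $h=H/\sigma$. Take $c=10^{-3}$, so that $h\le n^c$ and $2^T\le n^c$. All estimates are for $n$ above an absolute constant.

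The law $\lambda_i^{\mathbf w}$ has density $(2\pi)^{-T/2}q_i^{\mathbf w}$, where

$$
q_i^{\mathbf w}(z)=\int e^{-|z-\mathbf w(y)|^2/2}\,P_i(dy)\le1 .
$$

Let $\chi(z)\in L^2(\mathbb R^T)$ be the function $x\mapsto e^{-|x-z|^2}$, normalized to unit norm. Then $\langle\chi(z),\chi(z')\rangle=e^{-|z-z'|^2/2}$, and hence $\|\chi(z)-\chi(z')\|\le|z-z'|$. Put $M_i(\mathbf w)=\int\chi(\mathbf w(y))\,P_i(dy)$. Since $q_i^{\mathbf w}(z)=\langle\chi(z),M_i(\mathbf w)\rangle$,

$$
\|q_i^{\mathbf v}-q_i^{\mathbf w}\|_\infty\le\|M_i(\mathbf v)-M_i(\mathbf w)\|. \tag{2}
$$

For $M=(M_1,\dots,M_n)$ write $\|M\|^2=\frac1n\sum_i\|M_i\|^2$.

Let $\mathcal K\subset\mathbb R^T$ be the centred ball with squared radius $R^2=2h^2T+16\log n\le n^{0.01}$. A row can leave $\mathcal K$ only if its noise satisfies $|\xi_i|^2>8\log n$. Since $\mathbb Ee^{|\xi_i|^2/4}=2^{T/2}$, both bootstrapped and supervised rows obey

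$$
\Pr(U_i\notin\mathcal K)\le2^{T/2}n^{-2}\le n^{-1.9}. \tag{3}
$$

Every table satisfies $q_i^{\mathbf w}\ge e^{-2R^2}$ on $\mathcal K$. Finally, comparison with a Gaussian of standard deviation $s=(2+h)^6$ gives

$$
W:=(2\pi)^{-T/2}\mathrm{vol}(\mathcal K)\le s^Te^{R^2/(2s^2)}\le n^{6c}e^{T}n^{0.002}\le n^{0.01}. \tag{4}
$$

### A.2 Lemmas

**Lemma A.1 (Product likelihood).** Let $\mathbf v=\mathbf v(U,\omega)$ be the table that the learner produces from $(U,\omega)$. Given $\omega$, the bootstrapped array $U$ has density $\prod_i(2\pi)^{-T/2}q_i^{\mathbf v}(U_i)$. Moreover, for each $i$ and $b>0$,

$$
\Pr\big(U_i\in\mathcal K,\ q_i^{\mathbf v}(U_i)<b\big)\le bW .
$$

*Proof.* Given $\omega$ and the successors, the chain rule over rounds gives the density

$$
\prod_i(2\pi)^{-T/2}\exp\big(-|U_i-\mathbf v(y_i)|^2/2\big).
$$

For fixed $(U,\omega)$, the function $\mathbf v$ is fixed, so the $i$-th factor involves only $y_i$. Integrating over the independent successors proves the first claim.

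Now fix $z\in\mathbb R^T$. Give the learner $z$ as row $i$, and generate the other rows as usual. By the same computation, those rows have density $\prod_{j\ne i}(2\pi)^{-T/2}q_j^{\mathbf v}(U_j)$. This product therefore integrates to one over the other rows for every $z$. On the event in question, bound the $i$-th factor by $(2\pi)^{-T/2}b$ and integrate over $z\in\mathcal K$. ∎

**Lemma A.2 (There are few label laws).** There is a set $\mathcal N$ of at most $\exp(n^{0.81})$ tables such that every table $\mathbf v$ has some $\mathbf w\in\mathcal N$ with $\|M(\mathbf v)-M(\mathbf w)\|\le n^{-0.35}$. Any such pair satisfies $\mathrm{tv}(\mathbf v,\mathbf w)\le n^{-0.3}$.

*Proof.* Put $\epsilon=n^{-0.35}$ and $k=\lceil32C/\epsilon^2\rceil\le33n^{0.8}$. Let $\mathcal Z$ be a grid that is $\epsilon/4$-dense in $[-h,h]^T$, with $\log|\mathcal Z|=O(\log^2n)$. Independently draw $Y_1,\dots,Y_k\sim\nu$ and $Z_1,\dots,Z_k$ uniformly from $\mathcal Z$. Define

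$$
\widehat M_i=\frac1k\sum_{l=1}^kp_i(Y_l)\chi(Z_l).
$$

The law of $\widehat M$ does not depend on any table.

Fix a table $\mathbf w$ and let $\bar{\mathbf w}$ be its rounding to $\mathcal Z$. Then $\|M(\mathbf w)-M(\bar{\mathbf w})\|\le\epsilon/4$. The event that $Z_l=\bar{\mathbf w}(Y_l)$ for all $l$ has probability $|\mathcal Z|^{-k}$ and is independent of $(Y_l)$. Conditionally on it, $\widehat M$ is an average of $k$ i.i.d. vectors with mean $M(\bar{\mathbf w})$ and second moment at most $C$. By Markov's inequality, it lies within $\epsilon/4$ of its mean with probability at least $1/2$. Hence

$$
\Pr\big(\|\widehat M-M(\mathbf w)\|\le\epsilon/2\big)\ge\tfrac12|\mathcal Z|^{-k}.
$$

These events are disjoint for tables at mutual distance greater than $\epsilon$. A maximal separated family therefore has at most $2|\mathcal Z|^k\le\exp(n^{0.81})$ members, and it is an $\epsilon$-net. By (2)–(4), the $\mathrm{tv}$ distance is at most $W\epsilon+n^{-1.9}\le n^{-0.3}$. ∎

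### A.3 Main Argument

Let $\mathcal G$ be the event that all rows lie in $\mathcal K$ and at most $n^{0.88}$ rows have $q_i^{\mathbf v}(U_i)<n^{-0.15}$. By (3), (4), Lemma A.1 and Markov's inequality,

$$
\Pr(\mathcal G^c)\le n^{-0.9}+n^{-0.02}.
$$

Let $\mathbf w=\mathbf w(U,\omega)$ be the first member of $\mathcal N$ that approximates $\mathbf v$ as in Lemma A.2. At most $n^{0.86}$ rows have $\|M_i(\mathbf v)-M_i(\mathbf w)\|>n^{-0.28}$.

Work on $\mathcal G$. For a row that is exceptional in neither sense, (2) gives $q_i^{\mathbf w}(U_i)\ge(1-n^{-0.13})\,q_i^{\mathbf v}(U_i)$. For every other row, $q_i^{\mathbf v}(U_i)/q_i^{\mathbf w}(U_i)\le e^{2R^2}$. Therefore

$$
\sum_i\log\frac{q_i^{\mathbf v}(U_i)}{q_i^{\mathbf w}(U_i)}\le2n^{0.87}+2n^{0.88}\cdot2n^{0.01}\le6n^{0.89}.
$$

Insert this into the density of Lemma A.1, split according to the value of $\mathbf w$, and integrate over $(U,\omega)$:

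$$
\Pr\big(\mathcal G,\ (U,\omega)\in E(\mathbf w)\big)\le e^{6n^{0.89}}\sum_{\mathbf w'\in\mathcal N}\mathsf S_{\mathbf w'}(E(\mathbf w'))\le\exp\big(6n^{0.89}+n^{0.81}-n^{0.9}\big).
$$

The total failure probability is at most $n^{-0.01}$. ∎

## B Proof of Theorem 3.2

**The learner.** Divide $[0,1)$ into $n^2$ equal cells and put

$$
T_0=\left\lceil\frac{8\log n}{\log(1+\gamma^2\epsilon^2/(12\sigma^2))}\right\rceil,\qquad T=T_0+2 .
$$

This has the stated order, with a constant depending on $\gamma$ and $\epsilon/H$. The learner outputs $f_t=\bar u^{t-1}+g_t$, where $\bar u^{t-1}$ is the mean of the latest labels.

For $1\le t\le T_0$, the values of $g_t$ on the cells are independent and uniform on $[-\epsilon,\epsilon]$. Each cell thus has a codeword $(\gamma g_t)_{t\le T_0}$. The learner assigns row $i$ to the cell whose codeword is nearest to $(u_i^t-\gamma\bar u^{t-1})_{1\le t\le T_0}$. For $t>T_0$, it sets $g_t=2H$ on the assigned cells and $g_t=0$ elsewhere.

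**Claims 1 and 2.** The assigned cells have total measure at most $1/n$, so $\|g_t\|\le\epsilon$ for all $t$ when $n$ is large. With redrawn successors,

$$
\mathbb E\|f_{t+1}\|\le\gamma\,\mathbb E\|f_t\|+\sigma/\sqrt n+\epsilon ,
$$

which gives claim 2.

**Claim 3.** With probability tending to one, the mean noise in each of the first $T$ rounds is at most $(1-\gamma)\epsilon$ in absolute value. Induction then gives $|\bar u^t|\le\epsilon/(1-\gamma)\le H/2$ for $t\le T_0$. So no clipping occurs in these rounds, and

$$
u_i^t-\gamma\bar u^{t-1}=\gamma g_t(y_i)+\sigma\xi_i^t .
$$

Consider decoding from the right-hand side. By the Gaussian tail bound, a given wrong cell beats the correct one with probability at most $(\mathbb Ee^{-aX^2})^{T_0}$. Here $a=\gamma^2\epsilon^2/(8\sigma^2)$, and $X$ is the distance between two independent uniform points of $[-1,1]$. The density of $X$ is at most one, so

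$$
\mathbb Ee^{-aX^2}\le\int_0^1e^{-ax^2}dx\le\int_0^1\big(1+\tfrac23ax^2\big)^{-3/2}dx=\big(1+\tfrac23a\big)^{-1/2}.
$$

The error probability is thus at most $n^{-4}$. A union bound over rows and cells shows that every row is assigned correctly with probability tending to one.

On this event, $f_{T_0+1}(y_i)\ge H$ for all $i$. Hence $\bar u^{T_0+1}=\gamma H+o_P(1)$ and $\|f_T-\gamma H\|=o_P(1)$.

However, the population mean of $v_{T_0+1}$ is at most $\gamma H/2+o(1)$. The same holds for every table within $n^{-0.3}$ in $\mathrm{tv}$. Let $E(\mathbf w)$ be the event that the mean of the last column exceeds its expectation by $\gamma H/4$. Its supervised probability is $e^{-\Omega(n)}$, yet with probability tending to one it occurs for every such table. ∎

## C Proof of Theorem 3.3

### C.1 Main Argument

We first bound the relative entropy between nearby supervised problems. In the normalization of Appendix A, any two row densities $p,p'$ in $t$ dimensions satisfy

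$$
|\log(p(z)/p'(z))|\le2h\sqrt t\,|z|+h^2t/2 .
$$

By Cauchy–Schwarz, $\mathrm{KL}(p\|p')\le\int(p-p')\log(p/p')\le C'\sqrt{\mathrm{TV}(p,p')}$, where $C'$ depends only on $h$ and $t$. Summing over rows gives $\mathrm{KL}(\mathsf S_{\mathbf w'}\|\mathsf S_{\mathbf w})\le C'n\sqrt{\mathrm{tv}(\mathbf w,\mathbf w')}$. By data processing, every event $A$ satisfies

$$
\mathsf S_{\mathbf w}(A)\le e^{-an/2}\quad\Longrightarrow\quad\mathsf S_{\mathbf w'}(A)\le\frac2a\Big(C'\sqrt{\mathrm{tv}(\mathbf w,\mathbf w')}+\frac{\log2}n\Big). \tag{5}
$$

We argue by induction on $t$. The two processes start from the same target. Suppose the tables $\mathbf v$ and $\hat{\mathbf v}$ of $o_t$ and $\hat o_t$ satisfy $\mathrm{tv}(\mathbf v,\hat{\mathbf v})=o_P(1)$. Let $O(U,\omega)$ be the next outcome as a function of the labels and seed. This is the same function in bootstrapped and supervised runs.

Fix $\epsilon>0$, take $a$ from self-averaging, and define

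$$
E(\mathbf w)=\Big\{(U,\omega):\ \Pr_{(U',\omega')\sim\mathsf S_{\mathbf w}}\big[\rho(O(U,\omega),O(U',\omega'))>\epsilon\big]>e^{-an/2}\Big\}.
$$

By Markov's inequality, $\mathsf S_{\mathbf w}(E(\mathbf w))\le e^{-an/2}$. Theorem 3.1 now provides, with probability tending to one, a table $\mathbf w$ with $\mathrm{tv}(\mathbf v,\mathbf w)\le n^{-0.3}$ such that a supervised run on $\mathbf w$ lands within $\epsilon$ of $o_{t+1}$ except with probability $e^{-an/2}$. For a resetting learner, the event involves only the last column, and taking a marginal does not increase $\mathrm{tv}$.

We have $\mathrm{tv}(\mathbf w,\hat{\mathbf v})=o_P(1)$. Given the bootstrapped run and $\hat o_t$, the outcome $\hat o_{t+1}$ is that of a supervised run on $\hat{\mathbf v}$. So (5) gives $\Pr(\rho(o_{t+1},\hat o_{t+1})>\epsilon)\to0$. ∎

### C.2 A Criterion for Self-Averaging

The convolution of any law on $[-H,H]$ with $N(0,\sigma^2)$ satisfies a logarithmic Sobolev inequality whose constant depends only on $H$ and $\sigma$ (Bardet et al., 2018). By tensorization and Herbst's argument, for every single target $w$ and every 1-Lipschitz $F:\mathbb R^n\to\mathbb R$,

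$$
\mathsf S_w\big(|F(u)-\mathbb EF(u)|>x\big)\le2e^{-c'x^2},\qquad c'=c'(H,\sigma)>0. \tag{6}
$$

**Lemma C.1.** Let Assumption 1 hold, and let the learner be deterministic and reset. Suppose that $u\mapsto v[\mathcal L(u)]\in L^2(\nu)$ and $u\mapsto\psi(\mathcal L(u))$ are $O(n^{-1/2})$-Lipschitz. Then the learner is self-averaging.

*Proof.* The statistic concentrates by (6). Also $\mathrm{tv}(v,v')\le\sqrt C\,\|v-v'\|_{L^2(\nu)}/\sigma$. Hence, for each $w'$ in the net of Lemma A.2, the map $u\mapsto\mathrm{tv}(v[\mathcal L(u)],w')$ is $O(n^{-1/2})$-Lipschitz.

By (6) and a union bound, two independent runs have the same distances to all net points, up to $\epsilon$, except with probability $e^{-\Omega(n)}$. Taking a net point near the first run shows that their targets are within $\epsilon+2n^{-0.3}$. ∎

## D Proofs of Theorems 3.4 and 3.5

### D.1 Proof of Theorem 3.4

By Theorem 3.3, it suffices to analyse the fresh recursion. There (G1)–(G3) apply conditionally on the previous step. Write $\approx$ for equality up to $C_t/H+o_P(1)$, and let $\bar f_t$ be the clipped network.

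By (G3) and induction, $\|f_t\|_4$ is bounded, with probability tending to one, by a constant independent of $H$ and $n$. Therefore $\|f_t-\bar f_t\|\le\|f_t\|_4^2/H\approx0$.

Put $m_0=0$, $m_{t+1}=r+\gamma P\bar f_t$ and $e_t=f_t-m_t$. Since $P$ is a contraction on $L^2(\mu)$, (G2) and induction give

$$
\|m_{t+1}-Q_{t+1}\|\le\|\bar f_t-f_t\|+\|Pe_t\|+\|m_t-Q_t\|\approx0 .
$$

By (G2) again, $\|\bar f_t\|^2\approx\|Q_t\|^2+\|e_t\|^2$ and $\|P\bar f_t\|^2\approx\|PQ_t\|^2$. Now (G1) yields

$$
\|e_{t+1}\|^2\approx G(\sigma^2+\gamma^2\tau_t^2+\gamma^2\|e_t\|^2).
$$

Thus $\|f_t-Q_t\|^2\approx\varepsilon_t$. By stationarity, $\int e_t\,d\mu=\int Pe_t\,d\mu\approx0$. The limit of $\varepsilon_t$ follows from its linear recursion, since $\tau_t$ converges and $\sigma>0$. ∎

### D.2 The Gaussian Observation Model

**Lemma D.1.** Under $\mathsf S_w$, let the labels of $z$ have mean $a_z$ and variance $s_z^2$. Uniformly over $|w|\le H$,

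$$
\bar u_z=a_z+o_P(1),\qquad\langle\theta_z,\theta_{z'}\rangle=Gs_z^2\,\mathbf 1\{z=z'\}+o_P(1).
$$

The learner is self-averaging for every Lipschitz statistic of $(\bar u_z,\theta_z)_z$. In policy evaluation it has noise gain $G$.

*Proof.* Assumption 1 holds with $\nu$ equal to the uniform law on latent successors times the Gaussian law.

Let $S_z$ be the $m\times d$ matrix of observations, and let $J$ be the centring projection. Then $\theta_z=S_z^+J(u_z-a_z\mathbf 1)$. By the Marchenko–Pastur law and convergence of the smallest eigenvalue to its positive lower edge (Bai and Silverstein, 2010),

$$
\mathrm{tr}(S_zS_z^\top)^{-1}=G+o_P(1),\qquad\|S_z^+\|_{\rm op}^2=O(1/n)
$$

with probability tending to one. Condition on such inputs.

The centred labels are independent, with bounded fourth moments. The inner product $\langle\theta_z,\theta_{z'}\rangle$ is a quadratic form in them whose matrix has squared Frobenius norm $O(1/n)$. Its variance is therefore $O(1/n)$. Its mean is as stated, because $J$ changes the trace by $O(1/n)$.

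The parameters are $O(n^{-1/2})$-Lipschitz in the labels, so Lemma C.1 applies. Conditions (G1)–(G3) follow because $\langle\theta_z,g\rangle$ is centred Gaussian with variance $|\theta_z|^2$, and $g$ is independent of the latent process. ∎

### D.3 Proof of Theorem 3.5

**The recursion.** Apply Theorem 3.3 to the statistics $\bar u_1,\bar u_2,|\theta_1|,|\theta_2|$ and $|\theta_1-\theta_2|$. They determine the joint Gaussian law of the two Q-values at a new state.

By Lemma D.1 and induction, this law converges to that of $(\Delta+b_t+\varsigma_tZ_1,\ b_t+\varsigma_tZ_2)$, with $Z_1,Z_2$ independent standard Gaussians. The next pair $(b,\varsigma)$ is determined by the mean and variance of the clipped maximum. Put $X_\varsigma=\max(\Delta+\varsigma Z_1,\varsigma Z_2)$. As $H\to\infty$, dominated convergence gives $b_1=0$, $\varsigma_1^2=G\sigma^2$ and

$$
b_{t+1}=\gamma(b_t+\mathbb EX_{\varsigma_t}),\qquad\varsigma_{t+1}^2=G(\sigma^2+\gamma^2\,\mathrm{Var}X_{\varsigma_t}).
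$$

With $\kappa(\varsigma)=\Delta/(\sqrt2\varsigma)$, we have $\pi_t=\Pr(Z>\kappa(\varsigma_t))$ and $\bar q_t=b_t+\Delta/2$.

**Monotonicity.** Write the maximum as half the sum plus half the absolute difference. These two terms are independent, so

$$
\mathrm{Var}X_\varsigma=\tfrac12\varsigma^2\big(1+\beta(\kappa(\varsigma))\big),\qquad\beta(\kappa)=\mathrm{Var}|\kappa+Z| .
$$

For $Y=\kappa+Z$ and $\kappa>0$,

$$
\beta'(\kappa)=2\,\mathrm{Cov}(|Y|,\mathrm{sign}\,Y)=2\,\mathrm{Cov}(|Y|,\tanh(\kappa|Y|))>0 .
$$

So $\beta$ increases strictly from $1-2/\pi$ to $1$.

Next, let $\varphi$ be the standard Gaussian density. With $\kappa=\Delta/x$,

$$
\tfrac{d}{dx}\mathrm{Var}|\Delta+xZ|=2x\big(1-2\varphi(\kappa)\,\mathbb E|\kappa+Z|\big)>0,
$$

because $\mathbb E|\kappa+Z|\le\sqrt{1+\kappa^2}\le e^{\kappa^2/2}$. Hence $\mathrm{Var}X_\varsigma$ increases with $\varsigma$. Since $\varsigma_2\ge\varsigma_1$, both $\varsigma_t$ and $\pi_t$ are nondecreasing.

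**The phases.** A fixed point solves

$$
1=\frac{G\sigma^2}{\varsigma^2}+\frac{\gamma^2G}2\big(1+\beta(\kappa(\varsigma))\big).
$$

The right side decreases strictly from $\infty$ to $\gamma^2G(1-1/\pi)$.

If $\gamma^2G\ge\pi/(\pi-1)$, there is no solution. Then $\varsigma_t\to\infty$, so $\pi_t\to1/2$. Also $b_t\to\infty$, since $\mathbb EX_\varsigma\ge\varsigma/\sqrt\pi$.

Otherwise $\varsigma_t$ increases to the unique solution, and $b_t$ converges. The second term on the right decreases strictly from $\gamma^2G$. As $\sigma\to0$, the solution therefore tends to zero if $\gamma^2G\le1$. If $\gamma^2G>1$, it tends to the point where the second term equals one, which gives $\kappa_*$. ∎

## E Proof of Theorem 4.1

**Notation.** Let $N=\binom{d+k}k$. Let $\phi(x)\in\mathbb R^N$ list the orthonormal Hermite polynomials of degree at most $k$, and let $\Phi$ have rows $\phi(x_i)$. Put

$$
\mathcal E(f)=\|f\|^2-\|Pf\|^2 .
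$$

This is a squared seminorm bounded by $\|f\|^2$. We use Gaussian hypercontractivity: $\|f\|_4\le3^{k/2}\|f\|$ for polynomials of degree at most $k$.

For $\lambda\in(0,1)$ define $g_0=(\delta-1+\lambda+\sqrt\lambda)^{-1}$ and $g=(1-\lambda)g_0$. Since $\delta-1<\gamma^2$, we can fix $\lambda$ so that $\alpha:=\gamma^2g>1$.

**Step 1: Quadratic forms in the features concentrate.** Let $B$ be symmetric with $\|B\|_{\rm op}\le1$. The gradient of $\phi^\top B\phi$ at $x$ is $2\nabla F(x)$, where $F=\langle B\phi(x),\phi(\cdot)\rangle$ has norm at most $|\phi(x)|$.

A derivative of $F$ in a unit direction has degree at most $k-1$ and norm at most $\sqrt k\|F\|$. Hence $|\nabla F(x)|\le\sqrt k\,|\phi(x)|\,|\phi_{<k}(x)|$, where $\phi_{<k}$ lists the features of degree below $k$. The Gaussian Poincaré inequality and hypercontractivity give

$$
\mathrm{Var}(\phi^\top B\phi)\le4k\,9^k\,N\binom{d+k-1}{k-1}=o(n^2).
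$$

**Step 2: A resolvent estimate.** Let $A_0=(\Phi\Phi^\top+\lambda nI)^{-1}$ and $a=\mathrm{tr}A_0$. Write $\Phi_{-i}$ for $\Phi$ without row $i$. The Schur complement formula gives

$$
\frac1{(A_0)_{ii}}=\lambda n+\phi(x_i)^\top B_i\phi(x_i),\qquad B_i=\lambda n(\Phi_{-i}^\top\Phi_{-i}+\lambda nI)^{-1}.
$$

The matrix $B_i$ is independent of $x_i$ and has norm at most one. By interlacing, $\mathrm{tr}B_i=N-n+\lambda na+O(1)$. By Step 1, with probability tending to one, all but $o(n)$ indices satisfy

$$
n(A_0)_{ii}=(\lambda+\delta-1+\lambda a)^{-1}+o(1).
$$

Every index satisfies $0\le n(A_0)_{ii}\le1/\lambda$. Averaging over $i$ gives $\lambda a^2\le1+o(1)$, that is, $\lambda a\le\sqrt\lambda+o(1)$. Thus $n(A_0)_{ii}\ge g_0-o(1)$ for all but $o(n)$ indices.

**Step 3: A lower bound for every interpolant.** We have $0\preceq P^*P\preceq I$ and $\mathrm{tr}(P^*P)\le C$. Compress $P^*P$ to the polynomial space, and let $\mathcal U$ be the span of its eigenvectors with eigenvalue above $\lambda$. Then $\dim\mathcal U\le C/\lambda$, and $\mathcal E(f)\ge(1-\lambda)\,\mathrm{dist}(f,\mathcal U)^2$ on the polynomial space.

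Identify polynomials with their coefficient vectors. Let $\Pi$ be the orthogonal projection onto $A_0^{1/2}\Phi\,\mathcal U$, and put $A=A_0^{1/2}(I-\Pi)A_0^{1/2}$. Note that $\Phi^\top A_0\Phi\preceq I$. If $\Phi f=u$ and $f'\in\mathcal U$, then

$$
\|f-f'\|^2\ge|A_0^{1/2}(u-\Phi f')|^2\ge u^\top Au .
$$

Every interpolant of $u$ therefore satisfies

$$
\mathcal E(f)\ge(1-\lambda)\,u^\top Au. \tag{7}
$$

Also $0\preceq A\preceq A_0\preceq I/(\lambda n)$ and $\mathrm{tr}(A_0-A)=O(1/n)$.

**Step 4: Supervised labels.** For a target $w$, let $s_i^2=\sigma^2+\mathrm{Var}_{P_i}(w)$ and $\bar s^2(w)=\frac1n\sum_is_i^2$.

Take $p_i=dP_i/d\mu$. Then $P_iw^2=\langle p_i,w^2\rangle$ and $(P_iw)^2=\langle p_i\otimes p_i,w\otimes w\rangle$. The averages of $p_i$ and of $p_i\otimes p_i$ are averages of bounded i.i.d. Hilbert-space vectors. Hence, uniformly over $|w|\le H$,

$$
\bar s^2(w)=\sigma^2+\mathcal E(w)+o_P(1).
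$$

Condition on inputs satisfying this estimate and Step 2. The $s_i^2$ are bounded, so under $\mathsf S_w$, uniformly in $w$,

$$
\mathbb E\,u^\top Au\ge\sum_iA_{ii}s_i^2\ge g_0\bar s^2(w)-o(1).
$$

The function $\sqrt{u^\top Au}$ is $(\lambda n)^{-1/2}$-Lipschitz, so by (6) its variance is $O(1/n)$. By (6) again, for each $\epsilon>0$, the event

$$
\sqrt{u^\top Au}<\sqrt{g_0\bar s^2(w)}-\epsilon
$$

has supervised probability $e^{-\Omega(n)}$.

**Step 5: Transfer and iterate.** Apply Theorem 3.1 to these events. By Cauchy–Schwarz and bounded fourth moments, $|\bar s^2(v)-\bar s^2(w)|=O(\sqrt{\mathrm{tv}(v,w)})$. Together with (7), this gives, for each fixed round $s$,

$$
\mathcal E(f_{s+1})\ge g\big(\sigma^2+\gamma^2\mathcal E(\bar f_s)\big)-o_P(1),
$$

where $\bar f_s$ is the clipped network.

Put $L^2=\frac12\sigma^2\alpha^{t-1}$ and take $H\ge4\cdot3^kL^3/\sigma^2$. If $\|f_s\|\le L$, then $\|f_s-\bar f_s\|\le3^kL^2/H$, and so $\mathcal E(\bar f_s)\ge\mathcal E(f_s)-\sigma^2/2$. On the event $\max_{s\le t}\|f_s\|<L$, it follows that

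$$
\mathcal E(f_{s+1})\ge\tfrac12g\sigma^2+\alpha\,\mathcal E(f_s)-o_P(1)\qquad(s<t).
$$

Iterating gives $\|f_t\|^2\ge\mathcal E(f_t)\ge gL^2-o_P(1)$ on that event. Since $g>1$, the event has probability tending to zero. ∎
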